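# Sharp Bounds for Min-Min Scheduling on Uniformly Generated Cost Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling heuristics for unrelated machines can be evaluated on cost matrices drawn uniformly among those with given row and column sums. We determine what such an evaluation can reveal about the Earliest-Finish-Time heuristic (Min-Min), whose worst-case ratio on $m$ machines is $\Theta(m)$. Over all numbers of tasks and all row and column sums, the largest ratio of its expected makespan to the expected optimum is $\Theta(\log\log m)$. When all tasks are small, we give an asymptotic formula for the optimal makespan and show that the largest limiting ratio is exactly $2$. In that regime, the heuristic is asymptotically optimal as soon as either the row sums or the column sums are all equal.

## 1 Introduction

An instance of $R||C_{\max}$ is an $n\times m$ matrix $M$ in which $M_{ij}$ is the time that machine $j$ needs to execute task $i$. The tasks must be assigned so as to minimize the largest load, and we write $\mathrm{OPT}$ for the minimum. Heuristics for this problem are mostly compared on random matrices, so the conclusions depend on the generator.

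To control this dependence, Canon, El Sayah and Héam [5] first choose the row sums $\mu$ and the column sums $\nu$. These *margins* have a common total $N$ and set the task and machine heterogeneity. The matrix is then drawn uniformly among those with these margins. Their simulations show that the ranking of heuristics changes with the heterogeneity. They also recall that uniform random objects can be very special: almost all graphs have diameter 2. This raises the question of how special the generated instances are for a scheduler, and of whether some choice of margins makes them difficult.

We answer it for EFT (Earliest-Finish-Time, or Min-Min), a standard reference heuristic. At each step, EFT selects an unassigned task $i$ and a machine $j$ that minimize the current load of $j$ plus $M_{ij}$, and appends $i$ to $j$. Ties are broken by a fixed order on the pairs $(i,j)$. We also write $\mathrm{EFT}$ for the resulting makespan.

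Throughout, $M$ is uniform on the polytope $\Omega(\mu,\nu)$ of nonnegative real matrices with positive margins $\mu,\nu$. This is the large-$N$ limit of the generator of [5] without bounds on individual costs. There are two main results.

1. For all $n$, $m\ge3$, $\mu$ and $\nu$,
$$\mathbb E\,\mathrm{EFT}\le C\log\log m\cdot\mathbb E\,\mathrm{OPT},$$
where $C$ is an absolute constant. Some margins attain this order (Theorem 8).

2. Suppose that $m\to\infty$ and that the two largest row sums are comparable and are $o(N/(m\log^2m))$. Nothing is assumed on the column sums. Then $\mathrm{OPT}$ is asymptotic to
$$\Lambda=\sup_{w>0,\ \sum_jw_j=1}\ \sum_{i=1}^n\Big(\sum_{j=1}^m\frac1{w_j\,\mathbb E M_{ij}}\Big)^{-1},$$
and with high probability $\mathrm{EFT}\le(\gamma+o(1))\,\mathrm{OPT}$, where
$$\gamma=\min\Big\{2,\ \frac{N}{n\min_i\mu_i},\ \frac{N}{m\min_j\nu_j}\Big\}.$$
The constant $2$ cannot be improved (Theorem 12).

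Section 3 compares a uniform matrix with independent exponential costs, for arbitrary margins. Section 4 analyzes EFT until $O(m)$ tasks remain. Sections 5 and 6 prove the two results.

## 2 Related Work

EFT goes back to Ibarra and Kim [10], who proved that its ratio is at most $m$. Davis and Jaffe [7] gave a logarithmic lower bound. Azar, Jain and Mirrokni [1] obtained a linear one through the shortest-first coordination mechanism. EFT nevertheless performs well in simulations [4]. Probabilistic analyses of unrelated machines include those of Dyer and Frieze [9] and of Piersma and Romeijn [12]. They concern independent, identically distributed tasks on a fixed number of machines. Like them, we study the optimum through its linear relaxation, which we round as Potts [13] does. We know of no earlier bound for EFT on matrices with prescribed margins beyond the worst-case one.

Barvinok [3] showed that a uniform contingency table resembles a matrix of independent entries whose parameters are the sum of a row term and a column term. Chatterjee, Diaconis and Sly [6] proved that the entries of a uniform doubly stochastic matrix are asymptotically exponential, and bounded their tails by comparing volumes of transportation polytopes. Lyu and Mukherjee [11] transfer rare events from the independent model to the uniform one for *tame* margins, at the cost of a factor $\exp(O((n+m)\log(n+m)))$. Phase transitions occur already for simple margins [8].

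The additive form of our rates and the use of volume comparisons come from this line of work. Its transfer principles do not suffice here, because our margins are unrestricted and a makespan may be decided by a few tasks. We use instead the supergradient of the logarithm of the volume, together with a theorem of Ball [2].

## 3 Rates of a Uniform Cost Matrix

In this section $n,m\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line, while numbered constants are fixed. For a vector $w$, let $|w|=\sum_jw_j$. Inequalities between matrices are entrywise, and $\mathbf 1_{ij}$ is the matrix with a single $1$ in position $(i,j)$.

### 3.1 Volumes and Rates

Let $s=(\mu,\nu)$, and let $\partial Y$ denote the margins of a matrix $Y$. Let $V(s)$ be the volume of $\Omega(s)$ in the coordinates that remain after deleting any one row and any one column. We set $V=0$ when some margin is not positive. The function $V$ is homogeneous of degree $(n-1)(m-1)$. It is log-concave by the Brunn–Minkowski inequality.

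**Definition 1.** Fix a supergradient $(a,b)$ of $\log V$ at $s$. The *rates* of $M$ are $p_{ij}=a_i+b_j$. Thus, for every real matrix $Y$,
$$V(s+\partial Y)\le V(s)\exp\Big(\sum_{i,j}p_{ij}Y_{ij}\Big).\tag{1}$$

For $Y\ge0$, translation by $Y$ maps $\Omega(s)$ into $\Omega(s+\partial Y)$, so $p_{ij}\ge0$. Exchanging two row sums preserves $V$, so (1) gives $(a_i-a_k)(\mu_i-\mu_k)\le0$. After permuting indices and moving a constant from $b$ to $a$, we may therefore assume
$$0\le a_1\le\dots\le a_n,\qquad \mu_1\ge\dots\ge\mu_n,\qquad 0=b_1\le\dots\le b_m .$$

For $Y\ge0$, the event $\{M\ge Y\}$ is a translate of $\Omega(s-\partial Y)$. Hence
$$\mathbb P(M\ge Y)=\frac{V(s-\partial Y)}{V(s)}\le\exp\Big(-\sum_{i,j}p_{ij}Y_{ij}\Big).\tag{2}$$
Let $\rho_{ij}=1/\mathbb EM_{ij}$. By (2), $p_{ij}\le\rho_{ij}$, and so $a_i\mu_i\le m$.

For a positive vector $w\in\mathbb R^m$, define
$$U_i(w)=\min_jw_jM_{ij},\qquad R_i(w)=\sum_j\frac{p_{ij}}{w_j},\qquad S_i=\Big(\sum_j\sqrt{p_{ij}}\Big)^2 .$$
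By the Cauchy–Schwarz inequality, $S_i=\inf_w|w|R_i(w)$. Also $p_{i2}\le S_i/(m-1)^2\le4S_i/m^2$. For all $y_1,\dots,y_n\ge0$, inequality (2) yields
$$\mathbb P\big(U_i(w)\ge y_i\text{ for all }i\big)\le\exp\Big(-\sum_iy_iR_i(w)\Big)\le\exp\Big(-\sum_i\frac{y_iS_i}{|w|}\Big).\tag{3}$$

Lower bounds come from the following theorem of Ball [2]. If $f$ is even and log-concave on $\mathbb R^d$ and $0<\int f<\infty$, then $Y\mapsto(\int_0^\infty f(tY)\,dt)^{-1}$ is a norm.

**Lemma 2.** *For all indices and all $w>0$,*
$$\mathbb EU_i(w)\ge\Big(\sum_j\frac{\rho_{ij}}{w_j}\Big)^{-1}\qquad\text{and}\qquad\rho_{ij}\le\rho_{ik}+\rho_{lj}.$$
*In particular, $\mathbb E\,\mathrm{OPT}\ge\Lambda$.*

*Proof.* Let $f(Y)$ be the probability that $M_{ij}\ge|Y_{ij}|$ for all $i,j$. On nonnegative matrices it is nonincreasing, and it is log-concave by (2). It is therefore log-concave everywhere, and Ball's theorem applies. The norm of $\mathbf 1_{ij}$ is $\rho_{ij}$, and that of $\sum_j\mathbf 1_{ij}/w_j$ is $1/\mathbb EU_i(w)$. The triangle inequality gives the first claim.

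For the second claim we may assume $k\ne j$ and $l\neq i$. The matrices $\mathbf 1_{ik}+\mathbf 1_{lj}$ and $\mathbf 1_{ij}+\mathbf 1_{lk}$ have the same margins, hence the same norm. This norm is at most $\rho_{ik}+\rho_{lj}$ and at least $\rho_{ij}$.

Finally, if $|w|=1$, the makespan of a schedule is at least the $w$-average of its loads, which is at least $\sum_iU_i(w)$. ∎

### 3.2 Rates and Mean Costs

The next two lemmas show that the inequality $p\le\rho$ is nearly tight.

**Lemma 3.** *For all $i,j$, one has $\rho_{ij}\le2p_{ij}+6p_{22}$. For every integer $L$ with $2\le L\le i$,*
$$\rho_{ij}\le\tfrac L{L-1}\,p_{ij}+(L+4)\,p_{i2}.$$

*Proof.* Fix $j$ and $2\le L\le n$, and choose $k\in\{1,2\}\setminus\{j\}$. Let $\sigma=\sum_{l\le L}M_{lj}$. For $t>0$ and each $l\le L$, add $tM_{lj}/\sigma$ to $M_{lj}$ and add $t(1-M_{lj}/\sigma)$ to $M_{lk}$. This maps $\Omega(s)\cap\{\sigma>0\}$ injectively into $\Omega(s+t\,\partial Y)$, where $Y=\mathbf 1_{1j}+\sum_{l=2}^L\mathbf 1_{lk}$.

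In coordinates that omit column $k$ and row $n$, the Jacobian is $(1+t/\sigma)^{L-1}$. By Jensen's inequality,
$$V(s+t\,\partial Y)\ge V(s)\big(1+(L-1)t/\mathbb E\sigma\big).$$
Comparing with (1) as $t\to0$ gives $(L-1)/\mathbb E\sigma\le p_{1j}+(L-1)p_{L2}$. Hence
$$\min_l\rho_{lj}\le\tfrac L{L-1}p_{1j}+Lp_{L2}.$$
The transposed inequality, with $L=2$, reads $\min_k\rho_{ik}\le2p_{i1}+2p_{22}$. By Lemma 2, $\rho_{ij}$ is at most the sum of these two bounds. This gives the second claim. Taking $L=2$ and using $p_{i1}+p_{1j}=p_{ij}+p_{11}$ gives the first. ∎

**Lemma 4.** *Let $0<\varepsilon\le1/2$ and $m\ge64/\varepsilon^4$. All but at most $65/\varepsilon^4$ tasks $i$ are* regular, *meaning that $i\ge2$ and:*

1. *$\rho_{ij}\le(1+\varepsilon)p_{ij}$ for all but at most $\varepsilon^3m$ machines $j$;*
2. *$\sum_j\rho_{ij}/w_j\le(1+2\varepsilon)R_i(w)$ whenever $\min_jw_j\ge\varepsilon|w|/m$.*

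*Proof.* Let $d_i=\sum_j(1-p_{ij}/\rho_{ij})$, a sum of nonnegative terms. Apply (1) to $Y=t\,\mathbb EM$ for small $t$ of both signs. By homogeneity, $\sum_{i,j}p_{ij}/\rho_{ij}=(n-1)(m-1)$, that is, $\sum_i(d_i-1)=m-1$.

We claim that $d_i\ge1$. Row $i$, denoted $X$, has a log-concave density $f$ on a simplex of dimension $m-1$. Let $\bar x$ be its mean. For $0<t<1$,
$$\mathbb P(X\ge t\bar x)\ge(1-t)^{m-1}\int f\big((1-t)x+t\bar x\big)dx\ge(1-t)^{m-1}\,\mathbb E\Big(\frac{f(\bar x)}{f(X)}\Big)^t\ge(1-t)^{m-1},$$
where the integral is over the simplex. The last step uses Jensen's inequality and $\mathbb E\log f(X)\le\log f(\bar x)$. Comparing with (2) as $t\to0$ gives $\sum_jp_{ij}/\rho_{ij}\le m-1$, which is the claim.

If $d_i>\varepsilon^4m/32$, then $d_i-1>\varepsilon^4m/64$. This happens for at most $64/\varepsilon^4$ tasks. Discard them, together with the tasks $i<L$, where $L=\lceil1/\varepsilon\rceil+1$.

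For a remaining task, each machine with $\rho_{ij}>(1+\varepsilon)p_{ij}$ contributes at least $\varepsilon/2$ to $d_i$. There are thus at most $\varepsilon^3m/16$ such machines. By Lemma 3, each of them satisfies
$$\rho_{ij}-(1+\varepsilon)p_{ij}\le(L+4)p_{i2}\le\frac{16S_i}{\varepsilon m^2}.$$
Consequently $\sum_j\rho_{ij}/w_j\le(1+\varepsilon)R_i(w)+\varepsilon S_i/|w|\le(1+2\varepsilon)R_i(w)$. ∎

Lemma 3 implies $p_{22}>0$, so the quantity
$$W=\sum_{i\ge2}\frac1{S_i}$$
is finite. It will bound the time that EFT spends on most tasks. Because the rates are additive, a single weight vector compares it with the optimum.

**Lemma 5.** *There is $w$ with $|w|=1$ such that $R_i(w)\le2S_i$ for all $i$. Moreover, $W\le52\,\mathbb E\,\mathrm{OPT}$.*

*Proof.* Let $\beta=\frac1m\sum_j\sqrt{b_j}$. Take $w_j=(\sqrt{b_j}+\beta)/(2m\beta)$, or $w_j=1/m$ if $\beta=0$. Then $R_i(w)\le2m^2(a_i+\beta^2)$. The triangle inequality for the plane vectors $(\sqrt{a_i},\sqrt{b_j})$ gives $S_i\ge m^2(a_i+\beta^2)$, which proves the first claim.

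Since $w_j\ge1/(2m)$, Lemma 3 gives $\sum_j\rho_{ij}/w_j\le4S_i+12m^2p_{22}\le52S_i$ for $i\ge2$. Lemma 2 concludes. ∎

## 4 Phases of the Heuristic

The completion times produced by the successive steps of EFT are nondecreasing. Let $T_k$ be the completion time of step $n-k$, after which $k$ tasks remain. Thus $T_0=\mathrm{EFT}$. We set $T_k=0$ for $k\ge n$, and $T_k=T_{\lfloor k\rfloor}$ for real $k$. From now on, $z$ denotes a vector of $m$ positive integers.

**Lemma 6.** *Let $k\ge0$ and $\ell\ge1$ be integers with $k+\ell\le n$. There is $z$ with $|z|=m+\ell-1$ such that each of the last $k+1$ scheduled tasks satisfies $U_i(z)\ge T_k-T_{k+\ell}$.*

*Proof.* Let $z_j-1$ be the number of tasks put on machine $j$ strictly between steps $n-k-\ell$ and $n-k$. Let $i$ be one of the last $k+1$ tasks. It was available when these tasks were chosen, so each of them costs at most $M_{ij}$. Before step $n-k$, the load of $j$ is therefore at most $T_{k+\ell}+(z_j-1)M_{ij}$. As $i$ is still available, $T_k\le T_{k+\ell}+z_jM_{ij}$. ∎

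The case $\ell=1$ shows that
$$\text{scheduling task }i\text{ increases the makespan by at most }\min_jM_{ij}\le\mathrm{OPT}.\tag{4}$$
In particular, $\mathrm{EFT}\le\sum_i\min_jM_{ij}\le\min(n,m)\,\mathrm{OPT}$.

**Lemma 7.** *For $0<\varepsilon\le1/2$, there is $K\le Cm/\varepsilon^3$ such that*
$$\mathbb E\big(T_K-(1+10\varepsilon)W\big)_+\le\frac C{\varepsilon^2S_2}.$$
*In particular, $\mathbb ET_{C_1m}\le CW$ for an absolute constant $C_1$.*

*Proof.* Let $\ell=\lceil m/\varepsilon\rceil$ and $K=\lceil3\ell/\varepsilon^2\rceil+\ell$. Then $T_K$ is at most the sum of the durations $T_k-T_{k+\ell}$ over those $k\in\{n-\ell,n-2\ell,\dots\}$ with $k\ge3\ell/\varepsilon^2$. Define
$$F(h)=\sum_{i\ge2}e^{-hS_i},\qquad h_x=\inf\{h\ge0:F(h)\le(1-\varepsilon)^2x\}.$$
The function $x\mapsto h_x$ is nonincreasing and has integral $(1-\varepsilon)^{-2}W$. Summing over the above values of $k$,
$$\sum_k(m+\ell)h_k\le(1+\varepsilon)(1-\varepsilon)^{-2}W\le(1+10\varepsilon)W.$$

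Suppose that $T_k-T_{k+\ell}\ge(m+\ell)h$. By Lemma 6, for one of at most $e^{2\ell}$ vectors $z$, at least $k$ tasks $i\ge2$ satisfy $U_i(z)\ge(m+\ell)h$. Let $g=\lceil\varepsilon k\rceil$. For fixed $z$, (3) bounds the $g$-th factorial moment of the number of such tasks by $F(h)^g$. Hence, for $y\ge0$,
$$\mathbb P\big(T_k-T_{k+\ell}\ge(m+\ell)(h_k+y)\big)\le e^{2\ell}\Big(\frac{F(h_k+y)}{(1-\varepsilon)k}\Big)^g\le e^{2\ell-\varepsilon^2k-ygS_2}\le e^{-\varepsilon^2k/3-ygS_2}.$$
Since $g\ge m+\ell$, the expected excess of this duration over $(m+\ell)h_k$ is at most $e^{-\varepsilon^2k/3}/S_2$. Summing over $k$ proves the first claim. For the second, take $\varepsilon=1/2$ and use $1/S_2\le W$. ∎

Our lower bounds use a description of EFT in continuous time. Let $L_j(t)$ be the total cost of the tasks completed on machine $j$ strictly before time $t$. The *threshold* of this machine is
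$$x_j(t)=\max_{0\le t'\le t}\big(t'-L_j(t')\big).$$
It is nondecreasing and $1$-Lipschitz. By the selection rule, a task that completes after time $t$ has $M_{ij}\ge x_j(t)$ for all $j$. A task that completes on $j$ at time $t$ has $M_{ij}=x_j(t)$.

## 5 Performance for Arbitrary Margins

**Theorem 8.** *There are absolute constants $c,C>0$ such that, for every $m\ge3$,*
$$c\log\log m\le\sup_{n,\mu,\nu}\frac{\mathbb E\,\mathrm{EFT}}{\mathbb E\,\mathrm{OPT}}\le C\log\log m .$$

The upper bound relies on Lemmas 9 to 11. They show that the proportion of remaining tasks, suitably normalized, is squared in expected time $O(\mathbb E\,\mathrm{OPT})$. The lower bound is proved in Section 5.3.

By (4), we may assume $n\ge3$. In Sections 5.1 and 5.2 we rescale the costs so that $\mathbb E\,\mathrm{OPT}=1/64$. Then $W\le1$ by Lemma 5.

### 5.1 Constraints Imposed by the Optimum

**Lemma 9.** *For every $z$, one has $\sum_ie^{-6R_i(z)}\le CZ$, where $Z=|z|-m+1$.*

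*Proof.* Replacing each $z_j$ by $\max(z_j,\lfloor|z|/m\rfloor)$ does not increase $R_i(z)$ and at most doubles $Z$. We may thus assume $\min_jz_j\ge|z|/(4m)$. It suffices to prove that, for $H\ge1$, the set $I=\{i:R_i(z)\le H\}$ has at most $CZe^{5H}$ elements. Let $\varepsilon=e^{-H}/4$.

Every $i\in I$ has $S_i\le H|z|\le HmZ$. Since $W\le1$, this gives $\#I\le1+HmZ$, which is enough if $m<64/\varepsilon^4$.

Otherwise, let $I'$ be the set of regular tasks of $I$. By Lemma 4, it omits at most $Ce^{4H}$ tasks. For $i\in I'$, write $R=R_i(z)$ and $G(t)=\mathbb P(U_i(z)\ge t)$. Lemmas 2 and 4 give $R\int_0^\infty G\ge1-2\varepsilon$. By (2), the function $G(t)e^{Rt}$ is log-concave and is largest at $0$, where it equals $1$. It is therefore nonincreasing, and
$$2\varepsilon\ge\int_0^\infty Re^{-Rt}\big(1-G(t)e^{Rt}\big)dt\ge e^{-R}-G(1).$$
It follows that $G(1)\ge e^{-R}/2$.

Let $Q$ count the tasks of $I'$ with $U_i(z)\ge1$, and let $q=\sum_{i\in I'}e^{-R_i(z)}$. Then $\mathbb EQ\ge q/2$, and $\mathbb EQ^2\le q+q^2$ by (3). If $q\ge4Z$, the Paley–Zygmund inequality gives $\mathbb P(Q\ge Z)\ge1/32$.

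However, a schedule of makespan less than $1$ puts at most $z_j-1$ of these tasks on machine $j$, hence at most $Z-1$ in total. So $Q\ge Z$ forces $\mathrm{OPT}\ge1$, an event of probability at most $1/64$. Thus $q<4Z$, and $\#I'\le4Ze^H$. ∎

For $K\ge1$, define
$$u_j=\min\big(b_j,\sqrt{b_j/K}\big),\qquad\varphi(K)=\sum_ju_j,\qquad A=\sum_ie^{-6ma_i},\qquad B=\max(1,b_m).$$
The vector $z_j=\max(1,\lceil\sqrt{Kb_j}\rceil)$ satisfies $b_j/z_j\le u_j$ and $z_j-1\le Ku_j$. Hence $R_i(z)\le ma_i+\varphi(K)$ and $Z\le Ke^{\varphi(K)}$. Lemma 9 gives
$$Ae^{-7\varphi(K)}\le C_2K.\tag{5}$$
Since $\varphi(m^2B)\le1$, we also have $A\le Cm^2B$.

### 5.2 The Last Tasks

A union bound over $z$ is too expensive when few tasks remain. Instead, we remove two rows and let the other rows determine $z$. Removing one row would not help, because the margins would determine it.

**Lemma 10.** *Let $\Gamma\ge1$, $K\ge B$ and $k\le\min(C_1m,\Gamma K)$. Put $H_i=ma_i+(\varphi(K)-3)_+$. There is an absolute constant $C_3$ such that, for $\theta\ge1$ and $i\ne i'$,*
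$$\mathbb P\big(i\text{ and }i'\text{ both complete after }T_k+C_3\Gamma\theta^2\big)\le e^{-\theta(H_i+H_{i'})}.$$

*Proof.* Let $\Delta=C_3\Gamma\theta^2$, and call the event $\mathcal E$. We may assume that $k$ is an integer with $2\le k\le n$.

Run EFT without $i$ and $i'$. Let $z_j-1$ be the number of tasks that this reduced run puts on $j$ after step $n-k$ and that complete at most $\Delta$ later than that step. Then $|z|\le m+k$, and $z$ depends only on the other rows. On $\mathcal E$, the two runs coincide up to time $T_k+\Delta$. The argument of Lemma 6 then gives
$$M_{ij},\,M_{i'j}\ge\Delta/z_j\quad\text{for all }j.$$

Condition on the other rows. Rows $i$ and $i'$ form a uniform $2\times m$ matrix with column sums $\sigma_j=M_{ij}+M_{i'j}$. Order its own rates $p'$ as in Section 3.1, and let $r(j)$ be the position of column $j$ in this order. By Lemma 3, for $r\ge2$, every entry in the first $r$ columns has mean at least $1/(8p'_{2r})$. Therefore, when $r(j)\ge2$,
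$$p'_{2,r(j)}\ge\max\Big(\frac{r(j)}{8\min(\mu_i,\mu_{i'})},\ \frac1{4\sigma_j}\Big).$$
By (2), the conditional probability of $\mathcal E$ is at most $e^{-\Delta(X_1+X_2)/2}$, where
$$X_1=\sum_{r(j)\ge2}\frac{r(j)}{8z_j\min(\mu_i,\mu_{i'})},\qquad X_2=\sum_{r(j)\ge2}\frac1{4\sigma_jz_j}.$$

*The term $X_1$.* By the Cauchy–Schwarz inequality, $\sum_{r(j)\ge2}r(j)/z_j\ge cm^3/|z|\ge cm^2$. Since $a_i\mu_i\le m$ for every task, $X_1\ge cm(a_i+a_{i'})$. For $C_3$ large enough, $\Delta X_1/2\ge\theta m(a_i+a_{i'})$. This proves the lemma if $\varphi=\varphi(K)\le3$. Assume from now on that $\varphi>3$.

*The term $X_2$.* Let $J=\{j:b_j\sigma_j>12\theta\}$. We have $u_j\le1$ because $K\ge B$. Moreover,
$$\frac{\Gamma b_j}{z_j}+\frac{z_j-1}{\Gamma K}\ge u_j .$$
This is clear for $z_j=1$. For $z_j\ge2$ it follows from $z_j-1\ge z_j/2$ and the inequality of arithmetic and geometric means. Sum it over the $j\notin J$ with $r(j)\ge2$, and use $\sum_j(z_j-1)\le\Gamma K$. We obtain
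$$48\,\Gamma\theta X_2\ge\varphi-2-\sum_{j\in J}u_j .$$
As $X_2\ge0$, taking $C_3\ge480$ makes $\Delta X_2/2$ at least $5\theta$ times the right-hand side.

If $j\in J$, one of $M_{ij},M_{i'j}$ exceeds $6\theta/b_j$. By (2), a given set of $g$ machines is contained in $J$ with probability at most $(2e^{-6\theta})^g$. Expanding the product and using $e^{5\theta u_j}-1\le u_je^{5\theta}$,
$$\mathbb E\prod_{j\in J}e^{5\theta u_j}\le\prod_j\big(1+2e^{-6\theta}(e^{5\theta u_j}-1)\big)\le e^\varphi.$$
Hence $\mathbb Ee^{-\Delta X_2/2}\le e^{\varphi-5\theta(\varphi-2)}\le e^{-2\theta(\varphi-3)}$, which completes the proof. ∎

Let $\tau(k)=\mathbb ET_{\min(k,C_1m)}$. This function is nonincreasing.

**Lemma 11.** *There is an absolute constant $\Gamma\ge1$ such that, for all $K\ge B$,*
$$\tau(\Gamma K')\le\tau(\Gamma K)+C,\qquad\text{where }K'=\max\big(B,\tfrac12\min(A,K^2/A)\big).$$

*Proof.* Let $q=\sum_ie^{-14H_i}\le Ae^{-14(\varphi(K)-3)_+}$. By (5), there is $C_4\ge1$ such that $(e^{14}+1)q\le C_4\min(A,K^2/A)$. Take $\Gamma=4C_4$, so that $(e^{14}+1)q+1\le\Gamma K'$. Let $k=\min(C_1m,\Gamma K)$.

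At most $e^{14}q$ tasks have $H_i<1$. Let $Q$ count the other tasks that complete after $T_k+C_3\Gamma\theta^2$. For $\theta\ge14$, Lemma 10 gives $\mathbb E\,Q(Q-1)\le q^2e^{-2(\theta-14)}$. Therefore
$$\mathbb P\big(T_{\Gamma K'}-T_k>C_3\Gamma\theta^2\big)\le\mathbb P(Q\ge q+1)\le e^{-2(\theta-14)}.$$
Integrating gives $\mathbb ET_{\Gamma K'}\le\tau(\Gamma K)+C$. This proves the lemma if $\Gamma K'\le C_1m$. Otherwise $\tau(\Gamma K')$ is the smallest value of $\tau$, and the claim is immediate. ∎

*Proof of the upper bound in Theorem 8.* Start from $K=\max(B,C_1m)$, for which $\tau(\Gamma K)\le C$ by Lemma 7. Iterate $K\mapsto K'$ until $K=B$. Until this happens, $K/A$ is at most $1/2$ after one iteration, and each further iteration replaces it by at most its square. Since $A\le Cm^2B$, there are $O(\log\log m)$ iterations. Hence $\mathbb ET_k\le C\log\log m$ for $k=\min(C_1m,\Gamma B)$.

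If $B=1$, at most $\Gamma$ tasks remain, and (4) concludes. Otherwise $B=b_m$. Apply Lemma 10 with $K=B$ and $\theta=14$. Let $I$ be the set of tasks that complete after $T_k+196C_3\Gamma$, and let $y_i=\min_jM_{ij}$. By (4),
$$\mathrm{EFT}\le T_k+C+\sum_{i\in I}y_i\le T_k+C+\mathrm{OPT}+\Big(\sum_{i,i'\in I,\ i\ne i'}y_iy_{i'}\Big)^{1/2}.$$
For the last step, bound the largest $y_i$ by $\mathrm{OPT}$ and expand the square of the sum of the others.

By (2), $\mathbb Ey_i^4\le\mathbb EM_{im}^4\le24/B^4$. By the Cauchy–Schwarz inequality, the sum under the root has expectation at most $CB^{-2}(\sum_ie^{-7H_i})^2$. This is bounded, by (5). ∎

### 5.3 A Matching Lower Bound

Both of our lower bounds use independent exponential costs with additive rates. Their joint density depends only on the margins, so the matrix is uniform conditionally on its margins. The ordering convention of Section 3.1 is not used in these constructions.

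*Proof of the lower bound in Theorem 8.* We may assume that $m$ is large. Let $n=\lfloor m/3\rfloor$, and let the $M_{ij}$ be independent and exponential with rate $1/j$. We show that $\mathbb E\,\mathrm{OPT}\le6$ and that $t^*=\mathbb E\,\mathrm{EFT}$ is at least $c\log\log m$. Some value of the margins then gives a ratio of conditional expectations of at least $t^*/6$.

If $\mathrm{OPT}>t$, the tasks cannot be matched to distinct machines with costs at most $t$. By Hall's theorem, some $k$ tasks then cost more than $t$ on all but $k-1$ machines. The rates of the other machines sum to at least $\log(m/k)$. Since $m/k\ge3$, for $t\ge5$,
$$\mathbb P(\mathrm{OPT}>t)\le\sum_{k=1}^n\Big(\frac{em}k\Big)^{2k}\Big(\frac km\Big)^{kt}\le\sum_{k\ge1}3^{-k(t-4)} .$$
Hence $\mathbb E\,\mathrm{OPT}\le6$.

We may assume $t^*\le\log\log m$. Given the schedule up to time $t$, the excesses $M_{ij}-x_j(t)$ of the unfinished tasks are independent exponentials, by lack of memory. When $\kappa$ tasks are unfinished, machine $j$ thus completes a task, of cost $x_j(t)$, with intensity $\kappa\,dx_j(t)/j$. Count the completions up to $T_k$, first with weight $1/\kappa$, and then on machine $j$ with weight equal to their cost. Taking expectations gives, for $1\le k\le n$,
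$$\sum_j\frac{\mathbb Ex_j(T_k)}j=\sum_{r=k+1}^n\frac1r,\qquad\frac k{2j}\,\mathbb E\big[x_j(T_k)^2\big]\le t^*.\tag{6}$$
The inequality also holds for $k>n$.

Let $q=\lceil32t^*\rceil$. By (6), $\mathbb Ex_j(T_{ql})\le\frac14\sqrt{j/l}$ for every $l\ge1$. For $j>l$, the Lipschitz property then gives $\mathbb Ex_j(T_{ql})\le\frac14+\mathbb ET_{ql}-\mathbb ET_{qj}$. Define
$$h_l=\sum_{j=l+1}^m\frac1j,\qquad f_l=\frac1{h_l}\sum_{j=l+1}^m\frac{\mathbb ET_{qj}}j .$$
Let $1\le l\le l_0=\lfloor me^{-\sqrt{\log m}}\rfloor$. Take $k=ql$ in the identity of (6), and use the first bound for $j\le l$ and the second for $j>l$. This yields
$$h_l-\log(6q)\le\tfrac12+h_l\big(\tfrac14+\mathbb ET_{ql}-f_l\big).$$
As $h_l\ge\sqrt{\log m}-1$, we get $\mathbb ET_{ql}-f_l\ge1/2$. Therefore
$$f_{l-1}-f_l=\frac{\mathbb ET_{ql}-f_l}{l\,h_{l-1}}\ge\frac12\Big(1-\frac{h_l}{h_{l-1}}\Big)\ge\frac14\log\frac{h_{l-1}}{h_l}.$$
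Summing over $l$ gives $t^*\ge f_0\ge\frac14\log(h_0/h_{l_0})=(\frac18+o(1))\log\log m$. ∎

## 6 Performance with Small Tasks

In the previous example, a single task can take a constant fraction of the optimal makespan. We now consider many small tasks. Recall $\Lambda$ and $\gamma$ from Section 1, and that $\mu_1\ge\mu_2$ are the two largest row sums.

**Theorem 12.** *Consider a sequence of dimensions and margins such that*
$$m\to\infty,\qquad\mu_1=O(\mu_2),\qquad\mu_1=o\big(N/(m\log^2m)\big).\tag{7}$$
*Then $\mathbb E|\mathrm{OPT}-\Lambda|=o(\Lambda)$ and $\mathbb E(\mathrm{EFT}-\gamma\Lambda)_+=o(\Lambda)$. Moreover, there is a sequence satisfying (7) along which $\mathrm{EFT}/\mathrm{OPT}\to2$ in probability.*

The proof uses Lemmas 13 and 14, which both assume (7). In this section, constants may depend on the bound on $\mu_1/\mu_2$.

### 6.1 Negligible Sets of Tasks

**Lemma 13.** *One has $S_1W/(m\log^2m)\to\infty$.*

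*Proof.* Fix a column $j$ and rows $3,\dots,n$, and let $\sigma_k=M_{1k}+M_{2k}$. Let $g(y)$ be the $(m-2)$-dimensional volume of
$$\Big\{(x_k)_{k\ne j}:0\le x_k\le\sigma_k,\ \sum_{k\ne j}x_k=y\Big\}.$$
Shrinking this set shows that $g(ry)\ge r^{m-2}g(y)$ for $0<r\le1$.

The possible second rows have volume $\int_0^{\sigma_j}g(\mu_2-x)\,dx$. Adding $t$ to both $\mu_1$ and $\nu_j$ extends this integral to $\sigma_j+t$. It therefore multiplies the volume by at least
$$1+\frac t{\sigma_j}\Big(1-\frac{\sigma_j+t}{\mu_2}\Big)_+^{m-2}.$$
Average over rows $3,\dots,n$ and compare with (1) as $t\to0$. We obtain $p_{1j}\ge\mathbb E\psi(\sigma_j)$, where $\psi(x)=(1-x/\mu_2)_+^{m-2}/x$.

The function $\psi$ is convex and nonincreasing, and at least half of the columns have $\mathbb E\sigma_j\le4\mu_1/m$. For these columns, $p_{1j}\ge cm/\mu_1$ when $m$ is large. Thus $S_1\mu_1\ge cm^3$.

Since $\sqrt{S_i}\le\sqrt{S_1}+m\sqrt{a_i}$ and $a_i\mu_i\le m$, we get $S_i\mu_i\le2S_1\mu_1+2m^3\le CS_1\mu_1$. Hence $1+S_1W=\sum_iS_1/S_i\ge cN/\mu_1$, and (7) concludes. ∎

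**Lemma 14.** *Let $K=O(m)$. Run EFT on each subset of the tasks. The largest value of $T_0-T_K$ over these runs has expectation $o(W)$.*

*Proof.* Let $\Xi$ be the maximum of $\min_{i\in I}U_i(z)/(m+g)$ over all $g\ge1$, all sets $I$ of $g$ tasks, and all $z$ with $|z|\le m+g$. By Lemma 6, every run satisfies $T_{\lfloor k/2\rfloor}-T_k\le(m+k)\Xi$. Hence $T_0-T_K\le O(m\log m)\,\Xi$.

Let $n_*=1+S_1W$. For $h\ge1/S_1$, we have $e^{-hS_i}\le(S_1/S_i)e^{1-hS_1}$. For each $g$ there are at most $(m+1)^g$ vectors $z$, so (3) gives
$$\mathbb P(\Xi\ge h)\le\sum_{g\ge1}\big((m+1)\,n_*\,e^{1-hS_1}\big)^g .$$
Thus $\mathbb E\,\Xi\le C\log(mn_*)/S_1$. By Lemma 13, $m\log m\,\log(mn_*)=o(n_*)$, which proves the claim. ∎

### 6.2 The Optimum and the Ratio

*Proof of the two estimates in Theorem 12.* In each step, $\varepsilon$ is fixed along the sequence and is then sent to $0$. Lemmas 7, 13 and 14 give
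$$\mathbb E(\mathrm{EFT}-W)_+=o(W).$$
Let $\Lambda'=\sup_{|w|=1}\sum_i1/R_i(w)$. By Lemmas 5 and 13, $W/2\le\Lambda'\le(1+o(1))W$.

*Step 1: $\Lambda\sim\Lambda'$.* Since $p\le\rho$, we have $\Lambda\le\Lambda'$. Given $w$ with $|w|=1$, let $w'_j=(1-\varepsilon)w_j+\varepsilon/m$. By Lemma 4, every regular task satisfies
$$\sum_j\rho_{ij}/w'_j\le(1+6\varepsilon)R_i(w).\tag{8}$$
The other tasks contribute at most $65/(\varepsilon^4S_1)=o(W)$ to $\sum_i1/S_i$, and hence to $\sum_i1/R_i(w)$. Thus $\Lambda\sim\Lambda'$.

*Step 2: the optimum.* Allow tasks to be split between machines. By linear programming duality, the best makespan is then $\sup_{|w|=1}\sum_iU_i(w)$. A basic optimal solution splits at most $m$ tasks. Scheduling those separately with EFT adds $o(W)$ in expectation, by Lemma 14.

Round each $w_j$ up to a positive multiple of $\varepsilon/m$, and normalize. At the cost of a factor $1+\varepsilon$, this restricts the supremum to at most $2^{m(1+1/\varepsilon)}$ vectors. Fix one of them, and let $\theta=\varepsilon S_1$, so that $\theta\le\varepsilon R_i(w)$ for all $i$. Write $e^{\theta U}=1+\int_0^U\theta e^{\theta y}dy$, expand the product over $i$, and apply (3). This gives
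$$\mathbb Ee^{\theta\sum_iU_i(w)}\le\prod_i\big(1-\theta/R_i(w)\big)^{-1}\le e^{\theta(1+2\varepsilon)\Lambda'} .$$
By a union bound, the excess of the maximum over $(1+2\varepsilon)\Lambda'$ has expectation at most $Cm/(\varepsilon^2S_1)=o(W)$. Hence $\mathbb E(\mathrm{OPT}-\Lambda)_+=o(\Lambda)$. As $\mathbb E\,\mathrm{OPT}\ge\Lambda$, the first estimate follows.

It remains to prove that $W\le(\gamma+o(1))\Lambda'$, and we already know that $W\le2\Lambda'$. Let $\bar S_i=(\sum_j\sqrt{\rho_{ij}})^2\ge S_i$. By (8), $\bar S_i\le(1+6\varepsilon)S_i$ for regular tasks. Since $\mu_i=\sum_j1/\rho_{ij}$, Hölder's inequality gives $\mu_i\bar S_i\ge m^3$.

*Step 3: the column sums.* The last two inequalities give $W\le(1+o(1))N/m^3$. Uniform weights give $\Lambda'\ge\sum_i1/(m^2p_{im})\ge\nu_m/m^2$. Hence $W/\Lambda'\le(1+o(1))N/(m\min_j\nu_j)$.

*Step 4: the row sums.* Since $R_i(w)\le R_n(w)$, we have $\Lambda'\ge n/S_n$. We claim that every regular task satisfies
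$$\mu_nS_n\le(1+5\varepsilon)\,\mu_i\bar S_i .$$
Summing the resulting bounds on $1/S_i$ then gives $W/\Lambda'\le(1+o(1))N/(n\mu_n)$, as required.

To prove the claim, let $t=a_n-a_i$, so that $\sqrt{S_n}\le\sqrt{S_i}+m\sqrt t$. If $m\sqrt t\le\varepsilon\sqrt{S_i}$, the claim follows from $\mu_n\le\mu_i$. Otherwise $S_n\le4m^2t/\varepsilon^2$, and Lemma 4 gives
$$\mu_n\le\sum_j\frac1{p_{ij}+t}\le(1+\varepsilon)\sum_j\frac1{\rho_{ij}+t}+\frac{\varepsilon^3m}t .$$
Hence $\mu_nS_n\le(1+\varepsilon)\Phi(t)+4\varepsilon m^3$, where
$$\Phi(t)=\Big(\sum_jv_j^{-1}\Big)\Big(\sum_jv_j^{1/2}\Big)^2,\qquad v_j=\rho_{ij}+t.$$
The derivative of $\log\Phi$ is the average of the $1/v_j$ with weights $v_j^{1/2}$, minus their average with weights $v_j^{-1}$. This is nonpositive by Chebyshev's sum inequality. So $\Phi(t)\le\Phi(0)=\mu_i\bar S_i$, and the claim follows from $m^3\le\mu_i\bar S_i$. ∎

### 6.3 Sharpness of the Factor Two

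In the following instance, EFT spends the first half of the schedule filling a fast machine with tasks that the other machines could have executed.

*Proof of the last assertion of Theorem 12.* Fix $0<\varepsilon<1/2$. Choose $0<\delta<1/2$ such that, with probability tending to $1$, any fraction $2\delta$ of a large independent exponential sample carries at most a fraction $\varepsilon/2$ of its sum. Let $G=\lceil36/(\delta\varepsilon)^2\rceil$. Take any $m$ with $\alpha=G/(m-1)^2<1$, and any $\eta$ with $0<\eta<\min(\alpha,\varepsilon/2,\delta^2/(4m^2))$.

There are $k$ *heavy* tasks, $Gk$ *light* tasks, one *fast* machine and $m-1$ *slow* machines. The costs are independent exponentials with the following rates.

| | slow machine | fast machine |
|---|---|---|
| heavy task | $\eta$ | $1+\eta$ |
| light task | $\alpha$ | $1+\alpha$ |

Let $k\to\infty$. All statements below hold with probability tending to $1$. Put the heavy tasks on the fast machine, and each light task on its cheapest slow machine. This shows that $\mathrm{OPT}\le(1+o(1))k$. Now consider EFT at time $t=(1-\varepsilon)k$.

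*Many light tasks are unfinished.* The cheapest slow costs of the light tasks sum to $(1+o(1))(m-1)k$. So the slow machines have completed at most a fraction $1-\delta$ of them. At most a fraction $2/\sqrt G$ of the light tasks cost less than $1/\sqrt G$ on the fast machine, and that machine has completed at most $k\sqrt G$ others. Hence a fraction at least $\delta-3/\sqrt G\ge\delta/2$ is unfinished. These tasks cost at least $x_j(t)$ on every slow machine $j$.

*The threshold of the fast machine is less than $\varepsilon$.* Consider the light tasks that exceed all slow thresholds and whose fast cost lies in $[\varepsilon/2,\varepsilon)$. Empirical frequencies converge uniformly over boxes, by the Glivenko–Cantelli theorem. By independence of the coordinates, these tasks form a fraction at least $(\delta/2)(\varepsilon/6)-o(1)$ of the light tasks. If the fast threshold were at least $\varepsilon$, the fast machine would have completed all of them by time $t$. But their total cost is at least $(\delta\varepsilon^2G/24-o(1))k>t$.

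*The heavy tasks are late.* Suppose that $\mathrm{EFT}\le2k$. At most a fraction $\delta$ of the heavy tasks have a slow cost below $2m/\delta$, and the slow machines hold at most $\delta k$ other heavy tasks. The heavy tasks placed on the fast machine thus have total cost at least $(1-\varepsilon-o(1))k$. Those completed by time $t$ account for at most $\varepsilon k$. All costs are $O(\log k)$, so the others start after $t-o(k)$. Hence, in all cases,
$$\mathrm{EFT}\ge(2-3\varepsilon-o(1))k.$$

Finally, the two largest row sums are both $(1+o(1))\eta^{-1}\log k$, while $N$ is of order $k$. Let $\varepsilon\to0$ and $m\to\infty$, take $k$ large enough each time, and condition on suitable margins. This gives a sequence satisfying (7) with $\mathrm{EFT}/\mathrm{OPT}\ge2-o(1)$ with high probability. The reverse inequality was proved in Section 6.2. ∎

### 6.4 Consequences for Cost Matrix Generation

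By symmetry, $\mathbb EM_{ij}=\nu_j/n$ when the row sums are equal, and $\mathbb EM_{ij}=\mu_i/m$ when the column sums are equal. In both cases $\gamma=1$. Under (7), Theorem 12 thus gives, in probability,
$$\mathrm{EFT}\sim\mathrm{OPT}\sim\Big(\sum_j\nu_j^{-1/2}\Big)^{-2}\quad\text{(equal row sums)},$$
$$\mathrm{EFT}\sim\mathrm{OPT}\sim\frac N{m^3}\quad\text{(equal column sums)}.$$

In [5], the row sums are drawn uniformly subject to $\lambda_rN/n\le\mu_i\le N/(\lambda_rn)$, and the column sums likewise with a parameter $\lambda_c$. Let $m\to\infty$. For fixed $\lambda_r>0$, condition (7) holds when $n/(m\log^2m)\to\infty$. For $\lambda_r=0$, the two largest row sums are asymptotic to $(N/n)\log n$, so (7) holds with high probability when $n/(m\log^3m)\to\infty$. In both cases, with high probability,
$$\frac{\mathrm{EFT}}{\mathrm{OPT}}\le\frac1{\max(1/2,\lambda_r,\lambda_c)}+o(1).$$
No algorithm can improve on EFT by a larger factor on these instances.

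These statements describe integer matrices in the limit of fine resolution. Fix the dimensions and multiply integer margins by an integer $t\to\infty$. A uniform integer matrix divided by $t$ then converges in law to $M$. Both makespans converge as well, because $\mathrm{OPT}$ is continuous and, for $m\ge3$, EFT almost surely meets no tie on $M$.

## 7 Conclusion

Uniform generation with prescribed margins has a known distribution, but it almost entirely hides the worst-case behavior of EFT. Whatever the heterogeneity, a ratio of order $m$ becomes $O(\log\log m)$ in expectation. With small tasks it is asymptotically at most $2$, and EFT can be suboptimal only if tasks and machines are both heterogeneous. Both bounds are attained. Since they hold for each choice of margins, changing the way the margins are drawn cannot produce harder instances for this heuristic.

Our constants are not optimized, and they give no useful prediction at the size $20\times10$ used in the scheduling experiments of [5]. The results also do not cover the bounds on individual costs imposed in those experiments. Such bounds, and the heuristics HLPT and BalSuff considered in [5], remain to be analyzed.

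## A Notation

| Symbol | Meaning |
|---|---|
| $n$, $m$ | Numbers of tasks and of machines |
| $\mu$, $\nu$, $N$ | Row sums, column sums and total cost |
| $V$ | Volume of the polytope $\Omega(\mu,\nu)$ |
| $p_{ij}=a_i+b_j$ | Rates (Definition 1) |
| $\rho_{ij}$ | Inverse mean cost $1/\mathbb EM_{ij}$ |
| $U_i(w)$, $R_i(w)$ | $\min_jw_jM_{ij}$ and $\sum_jp_{ij}/w_j$ |
| $S_i$, $W$ | $(\sum_j\sqrt{p_{ij}})^2$ and $\sum_{i\ge2}1/S_i$ |
| $T_k$ | Time at which EFT has $k$ tasks left |
| $x_j(t)$ | Threshold of machine $j$ at time $t$ |
| $\Lambda$, $\gamma$ | Asymptotic optimum and ratio bound (Section 1) |
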